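# A RATIONAL INTERPOLATION METHOD WITH OPTIMAL RATE AT ONE DIMENSIONAL MINIMIZERS OF ANY FINITE MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We describe a bracketing method for one-dimensional minimization that remains fast when the second derivative vanishes at the solution. On continuously differentiable functions with bounded level sets, it converges from any start to a stationary point. If the function is analytic and nonconstant near that point, the $R$-rate per evaluation is $1+\sqrt2$ with function and derivative values, and $(1+\sqrt5)/2$ with function values alone. The multiplicity $m$ of the minimizer is arbitrary and need not be known. We also obtain rates for functions that only have a Lipschitz derivative of some order at least $m$. For each finite $m$, no deterministic method can guarantee higher rates. At infinitely flat minimizers, none can guarantee more than linear convergence. All rates are asymptotic and assume exact arithmetic.

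**Key words.** Line search, degenerate minimizer, rational interpolation, optimal order of convergence

**AMS subject classification.** primary 65K05; secondary 65Y20

## 1. Introduction

Many optimization algorithms choose their step lengths by minimizing a function $f$ of one variable. Each evaluation of $f$ is then an evaluation of the full objective, and little is known beforehand about the minimizer $\hat x$. A one-dimensional method should therefore converge globally, gain as much as possible from each evaluation, and assume as little as possible about $\hat x$.

Kirjner Neto and Polak [11] gave two globally convergent secant methods based on cubic interpolation. Both are $R$-quadratic when $f$ is four times continuously differentiable and $f''(\hat x)$ exceeds a threshold fixed by the algorithm. One uses $f$ and $f'$, and the other uses at least two values of $f$ per iteration. Hager [8] and Ghosh and Hager [7] obtained quadratic rates with bracketing schemes. Interpolation through more points gives higher local rates, which approach $(1+\sqrt5)/2$ without derivatives and $1+\sqrt2$ with them; see Tamir [14,15], Barzilai and Ben-Tal [1], and Cassel [4]. These rates require $f''(\hat x)\ne0$, as does the superlinear rate of Brent's method [2], and [4] remarks that degenerate stationary points call for modified schemes. For degenerate problems, one can apply to $f'$ the accelerated Newton methods of King [10], with rate 1.618, or Pollock [13], but these evaluate $f''$. The superlinear method of Gebken and Ulbrich [6] uses models whose order is at least the order of growth of $f$. Limits on the order of arbitrary methods were proved for simple roots of equations by Brent, Winograd and Wolfe [3] and by Colbrook [5].

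We remove the hypothesis $f''(\hat x)>0$, raise the rates of [11] to the best possible ones, and keep global convergence. Section 2 presents the algorithm. At a minimizer of any finite multiplicity, given enough smoothness, it achieves the rates that [1,4,14,15] obtain in the nondegenerate case, and on analytic functions it attains their limits. Section 3 proves matching lower bounds for deterministic methods and shows that finite multiplicity cannot be dispensed with. Section 4 tabulates the rates.

## 2. The Rational Interpolation Algorithm

We seek a local minimizer of $f:\mathbb R\to\mathbb R$. Fix an integer $s\ge1$. An *evaluation* at $x$ returns $f(x),\dots,f^{(s-1)}(x)$, so the two settings of [11] are $s=2$ and $s=1$. We write $B(x,\rho)=[x-\rho,x+\rho]$.

A point $\hat x$ has *multiplicity* $m\ge2$ if $f$ is $C^m$ near $\hat x$ and
$$f'(\hat x)=\dots=f^{(m-1)}(\hat x)=0\ne f^{(m)}(\hat x).$$
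A sequence of errors has *$R$-rate* $\tau$ if its $n$-th term is at most $\theta^{\tau^n}$ for some $\theta\in(0,1)$ and all large $n$. It has *$R$-order* at least $\tau$ if it has every $R$-rate in $(1,\tau)$ (cf. [12]).

For $N\in\{3,4,\dots,\infty\}$, let $\tau_N>1$ be the solution of
$$\sum_{j=2}^{N}\tau^{-\lceil j/s\rceil}=1. \tag{2.1}$$
These numbers increase with $N$ to $\tau_\infty=\frac12(s+\sqrt{s^2+4})$.

The methods in [14,15] take a list of nodes $y_1,\dots,y_\nu$, with repetitions, and move to a stationary point of the Hermite interpolant $P$ of $f$, of degree less than $\nu$. We replace $P$ by a rational function that depends on an even integer $\mu\ge2$, our estimate of the multiplicity:
$$V(z)\triangleq\frac{(P/\omega)^{(\mu-2)}(z)}{(1/\omega)^{(\mu-2)}(z)},\qquad \omega(z)\triangleq\prod_{j=1}^\nu(z-y_j). \tag{2.2}$$
For $\mu=2$ we have $V=P$. For distinct nodes, (2.2) is the barycentric interpolation formula with a modified exponent:
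$$V(z)=\sum_j\frac{f(y_j)}{\omega'(y_j)(z-y_j)^{\mu-1}}\Bigg/\sum_j\frac{1}{\omega'(y_j)(z-y_j)^{\mu-1}}.$$

When $z$ is not a node, let
$$H_l(z)\triangleq\frac{\omega(z)}{l!}\Big(\frac1\omega\Big)^{(l)}(z),\qquad d\triangleq\min_j|y_j-z|,\qquad T\triangleq\sum_j|y_j-z|^{-1}. \tag{2.3}$$
The next lemma shows that the denominator in (2.2) does not vanish. It is a weak form of Hunter's positivity theorem [9], and its probabilistic proof is also known.

**Lemma 2.1.** For any list of real nodes, $|H_l|\le T^l$. If $l$ is even, then $H_l\ge d^{-l}/l!$.

*Proof.* With $v_j=1/(y_j-z)$, we have for small $u$
$$\sum_{l\ge0}H_lu^l=\frac{\omega(z)}{\omega(z+u)}=\prod_j(1-v_ju)^{-1}. \tag{2.4}$$
Thus $H_0=1$, and $H_l$ is the sum of all monomials of degree $l$ in the $v_j$. This gives the first bound. Let $X=\sum v_jX_j$, where the $X_j$ are independent exponential variables with mean one. The product in (2.4) equals $\mathbb E e^{uX}$. For even $l\ge2$, Jensen's inequality gives
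$$l!H_l=\mathbb EX^l\ge(\operatorname{Var}X)^{l/2}=\Big(\sum v_j^2\Big)^{l/2}\ge d^{-l}.\qquad\square$$

A *bracket* is a triple $a<b<c$ with $f(b)\le\min\{f(a),f(c)\}$. Its *length* is $c-a$. The following subprocedure evaluates $f$ at prescribed distances from its estimates $z_i$, on alternating sides. This separates the nodes and produces new brackets without extra evaluations.

**Subprocedure 2.2 (a run).**

*Parameters.* An even $\mu\ge2$ and $N\in\{3,\dots,\infty\}$.

*Data.* The current bracket $(a,b,c)$, of length $\ell<1$.

*Step 0.* Set $\delta=\ell^{1/3}$, $\tau=\tau_N$ and $r_j=\delta^{1+\tau^j}$ for $j\in\mathbb Z$. Set $q=N$ if $N<\infty$, and $q=4$ otherwise. For $-q<j\le0$, set $z_j=b$ and evaluate at $x_j=z_j+(-1)^jr_j$. Set $i=0$.

*Step 1.* Set $W_i=B(z_i,\sqrt\delta\,r_i)$. Fail if the points $x_j$, $j\le i$, are not distinct, or if one of them lies in $W_i$. Otherwise form $V$ with the nodes
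$$y_j=x_{i+1-\lceil j/s\rceil},\qquad 1\le j\le\nu,$$
where $\nu=N$ if $N<\infty$, and $\nu=s(i+4)$ if $N=\infty$.

*Step 2.* Fail unless $V'$ is negative at the left end of $W_i$ and positive at the right end. By bisection, find $z_{i+1}$ within $\delta r_{i+1}$ of a zero of $V'$ in $W_i$. Evaluate at $x_{i+1}=z_{i+1}+(-1)^{i+1}r_{i+1}$.

*Step 3.* Set $b'=x_{i+1}$ if $f(x_{i+1})<f(b)$, and $b'=b$ otherwise. Intersect $[a,c]$ with the interval between $x_{i-1}$ and $x_i$. Fail unless the result is an interval $[a',c']$ such that $(a',b',c')$ is a bracket of length at most $\delta^{\tau^{i-1}}$.

*Step 4.* Make $(a',b',c')$ the current bracket, increase $i$ by one, and return to Step 1. □

After the first $q$ evaluations of a run, every evaluation except possibly the last is followed by a successful test in Step 3. Since the length never increases, after $n$ evaluations within a run we have, for any $f$,
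$$c-a\le\ell^{\,\tau_N^{\,n-q-3}/3}. \tag{2.5}$$

The main algorithm safeguards the runs, estimates the multiplicity, and tries smaller values of $N$ when larger ones fail.

**Rational Interpolation Algorithm 2.3.**

*Parameter.* $N^*\in\{3,\dots,\infty\}$.

*Data.* Distinct points $p_{-1},p_0$, labelled so that $f(p_0)\le f(p_{-1})$.

*Step 0.* For $j=0,1,\dots$, evaluate at $p_{j+1}=p_j+2(p_j-p_{j-1})$ until $f(p_{j+1})\ge f(p_j)$. The last three points form the first bracket. Set $t=1$.

*Step 1.* Set $\ell=c-a$ and evaluate at $a+j\ell/4$, $j=1,2,3$. Let $\Delta$ be the largest minus the smallest of the values $f(a+j\ell/4)$, $0\le j\le4$. Among $b$ and the three new points, select one with the least value. With its two neighbors among $a,b,c$ and the new points, it forms the new bracket.

*Step 2.* If $\ell\ge1$ or $\Delta=0$, go to Step 4. Otherwise let $\mu$ be a positive even integer nearest to $\log\Delta/\log\ell$. Perform a run with parameters $(\mu,N^*)$ for as long as it does not fail.

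*Step 3.* For the integers $N$ with $3\le N\le\min\{N^*-1,t+2\}$, in decreasing order, perform a run with parameters $(\mu,N)$ from the current bracket. If a run fails, proceed to the next $N$. If a run completes $2^t$ passes, stop it and go to Step 4.

*Step 4.* Increase $t$ by one and return to Step 1. □

We call one execution of Steps 1–4 a *stage*.

**Assumption 2.4.** The function $f$ is continuously differentiable and has derivatives up to order $s-1$. □

**Theorem 2.5.** Let Assumption 2.4 hold. If Step 0 of Algorithm 2.3 does not terminate, then $|p_j|\to\infty$ and the level set $\{f\le f(p_0)\}$ is unbounded. Otherwise the values $f(b)$ never increase, and the brackets are nested and shrink to a point $\hat x$ with $f'(\hat x)=0$. If $\hat x$ has multiplicity $m$, then it is a strict local minimizer, $m$ is even, and $f^{(m)}(\hat x)>0$.

*Proof.* The first claim, the monotonicity and the nesting hold by construction. Step 1 at least halves the length. If it is executed only finitely often, then some run continues forever and (2.5) applies. In both cases the lengths tend to zero.

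Every bracket has a local minimizer of $f$ in its interior, so $f'(\hat x)=0$ by continuity. A point of finite multiplicity is an isolated zero of $f'$. In that case these local minimizers eventually equal $\hat x$, and Taylor's formula gives the remaining claims. □

We turn to the rate of convergence, beginning with the case where the multiplicity has been guessed correctly.

**Assumption 2.6($N$).** The point $\hat x$ is a local minimizer of multiplicity $m$. If $N<\infty$, then $f^{(m+N-3)}$ exists and is Lipschitz near $\hat x$. If $N=\infty$, then $f$ is real analytic near $\hat x$. □

Put $\gamma=f^{(m)}(\hat x)/(m-1)!>0$. Although $f'$ has a zero of multiplicity $m-1$ at $\hat x$, the next lemma shows that a positive multiple of $V'$ is close to the linear function $\gamma(z-\hat x)$.

**Lemma 2.7.** Let Assumption 2.6($N$) hold and let $\mu=m$. There are $\rho>0$ and $K,M\ge1$ with the following property. Let $\nu=N$ if $N<\infty$, and let $\nu\ge3$ be arbitrary otherwise. If $z,y_1,\dots,y_\nu\in B(\hat x,\rho)$, $d>0$, $|z-\hat x|\le d$ and $T\le2s/d$, then $G\triangleq H_{m-2}V'/(m-1)$ satisfies
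$$|G(z)-\gamma(z-\hat x)|\le\frac Kd\Big(|z-\hat x|^2+M^\nu|\omega(z)|\Big). \tag{2.6}$$

*Proof.* Let $\phi_l=f^{(l)}(z)/l!$. Let $D_l=f[y_1,\dots,y_\nu,z,\dots,z]$ be the divided difference in which $z$ occurs $l+1$ times. The interpolation remainder formula reads $P/\omega=f/\omega-D_0$. Differentiating it $l\le m-1$ times gives
$$S_l\triangleq\frac{\omega}{l!}\Big(\frac P\omega\Big)^{(l)}=\sum_{j=0}^l\phi_jH_{l-j}-\omega D_l.$$
By the quotient rule, $G=S_{m-1}-\lambda S_{m-2}$, where $\lambda=H_{m-1}/H_{m-2}$. The terms containing $\phi_0$ cancel, leaving
$$G=\phi_{m-1}+\sum_{l=1}^{m-2}\phi_l\,(H_{m-1-l}-\lambda H_{m-2-l})-\omega\,(D_{m-1}-\lambda D_{m-2}). \tag{2.7}$$

We estimate the three parts with constants independent of $\nu$. Lemma 2.1 gives $H_l=O(d^{-l})$ for $l<m$, and $\lambda=O(1/d)$. Since $f^{(m)}$ is Lipschitz near $\hat x$,
$$\phi_{m-1}=\gamma(z-\hat x)+O(|z-\hat x|^2).$$
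The $l$-th term of the sum is $O(|z-\hat x|^{m-l}d^{\,l+1-m})$. This is $O(|z-\hat x|^2/d)$, because $|z-\hat x|\le d$ and $l\le m-2$.

Finally, let $k=m+\nu-2$. For suitable $\rho$ and $M$, every divided difference of order $k$, with nodes in $B(\hat x,\rho)$ that are not all equal, is bounded by $M^\nu$. For finite $N$ this holds because $f^{(k-1)}$ is Lipschitz. For $N=\infty$ it follows from Cauchy's estimates for $f^{(k)}/k!$. Now $D_{m-2}$ is such a divided difference, and $(y_1-z)D_{m-1}$ is the difference of two of them. Hence the last part of (2.7) is $O(M^\nu|\omega|/d)$. □

**Lemma 2.8.** Let Assumptions 2.4 and 2.6($N$) hold. A run with parameters $(m,N)$, started from a sufficiently short bracket containing $\hat x$, never fails.

*Proof.* Decrease $\rho$ so that, within $B(\hat x,\rho)$, $f$ is strictly monotone on each side of $\hat x$ and
$$f(x')<f(x)\quad\text{whenever}\quad x\ne\hat x,\ \ |x'-\hat x|\le\tfrac12|x-\hat x|. \tag{2.8}$$
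This is possible because $f(x)-f(\hat x)=(\gamma/m+o(1))(x-\hat x)^m$.

Let $K_1=K(2M)^q$. For $j>-q$ we have $r_j\le\delta$ and $r_{j+1}/r_j\le\delta^{(\tau-1)\tau^{-q}}$. Take $\delta$ so small that all these ratios are at most $1/8$ and
$$2\delta\le\rho,\qquad 2M\delta\le1,\qquad\sqrt\delta\le\tfrac18,\qquad 2K\sqrt\delta\le\tfrac\gamma2,\qquad\Big(\frac{2K_1}\gamma+1\Big)\sqrt\delta\le\tfrac12.$$

We show by induction that, at the start of pass $i$, the current bracket contains $\hat x$ and
$$|z_j-\hat x|\le\tfrac12\sqrt\delta\,r_j,\qquad -q<j\le i. \tag{2.9}$$
For $i=0$ this follows from $|b-\hat x|\le\delta^3=\delta r_0$.

Assume (2.9) and let $z\in W_i$. Then $|z-\hat x|\le\frac32\sqrt\delta\,r_i$, and
$$\tfrac34r_j\le|x_j-z|\le\tfrac54r_j,\qquad -q<j\le i. \tag{2.10}$$
Each of these distances is less than half of the preceding one. Therefore Step 1 does not fail, $d=|y_1-z|$, $T\le2s/d$, and $|z-\hat x|\le2\sqrt\delta\,d$.

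Next we claim that
$$\prod_{j=2}^\nu r_{i+1-\lceil j/s\rceil}\le\delta^{\nu-q+1}r_{i+1}. \tag{2.11}$$
For finite $N$, the product equals $\delta^{N-2}r_{i+1}$ by (2.1), and $\nu=q=N\ge3$. For $N=\infty$, the sum $\sum_{j=2}^\nu\tau^{i+1-\lceil j/s\rceil}$ falls short of $\tau^{i+1}$ by
$$s\sum_{l\ge4}\tau^{-l}=\tau^{-3}(1+\tau^{-1})<1.$$
The product is then at most $\delta^{\nu-3}r_{i+1}$, and $q=4$. This proves (2.11).

By (2.10) and (2.11),
$$M^\nu|\omega(z)|/d\le(2M)^\nu\delta^{\nu-q+1}r_{i+1}\le(2M)^q\delta r_{i+1}.$$
Lemma 2.7 now yields
$$|G(z)-\gamma(z-\hat x)|\le\tfrac\gamma2|z-\hat x|+K_1\delta r_{i+1},\qquad z\in W_i.$$
Thus $V'(z)$ has the sign of $z-\hat x$ whenever $z\in W_i$ and $|z-\hat x|>2K_1\delta r_{i+1}/\gamma$. The ends of $W_i$ lie on opposite sides of $\hat x$, at distance at least $\frac12\sqrt\delta\,r_i$. So Step 2 does not fail, and
$$|z_{i+1}-\hat x|\le(2K_1/\gamma+1)\delta r_{i+1}\le\tfrac12\sqrt\delta\,r_{i+1}.$$

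It remains to check Step 3. For $j\le i+1$, the number $x_j-\hat x$ has sign $(-1)^j$ and modulus between $\frac34r_j$ and $\frac54r_j$. By (2.8),
$$f(b')\le f(x_{i+1})<f(x_i)<f(x_{i-1}).$$
Monotonicity on each side of $\hat x$ places $b'$ strictly between $x_{i-1}$ and $x_i$. Likewise $b'\in(a,c)$, since either $b'=b$ or $f(b')<\min\{f(a),f(c)\}$. Hence $(a',b',c')$ is a bracket containing $\hat x$. Its length is at most $|x_i-x_{i-1}|\le2r_{i-1}\le\delta^{\tau^{i-1}}$. □

Let $\ell_n$ and $b_n$ be the length and middle point of the current bracket after $n$ evaluations, counting all evaluations made by Algorithm 2.3. Then $|b_n-\hat x|\le\ell_n$.

**Theorem 2.9.** Let Assumption 2.4 hold, and suppose that the brackets of Algorithm 2.3 shrink to a point $\hat x$ of finite multiplicity $m$.

(a) If Assumption 2.6($N^*$) holds, then $\ell_n\to0$ with $R$-rate $\tau_{N^*}$. In particular, if $N^*=\infty$ and $f$ is analytic near $\hat x$, the $R$-rate is $\frac12(s+\sqrt{s^2+4})$.

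(b) If Assumption 2.6($N$) holds for some $N<N^*$, then
$$\log\log(1/\ell_n)\ge n\log\tau_N-O(\log^3n),$$
so the $R$-order is at least $\tau_N$.

(c) If $N^*=\infty$ and $f$ is $C^\infty$ near $\hat x$, then the $R$-order is at least $\tau_\infty$.

*Proof.* If a run in Step 2 never fails, then (2.5) gives the $R$-rate $\tau_{N^*}$, and all three claims follow. Suppose instead that there are infinitely many stages.

Among the five equally spaced points of Step 1, one is within $\ell/8$ of $\hat x$, one is at distance at least $\ell/2$, and all are within $\ell$. Since $f(x)-f(\hat x)=(\gamma/m+o(1))(x-\hat x)^m$, the ratio $\Delta/\ell^m$ eventually stays between positive constants. Hence $\mu=m$ in all late stages. Under the hypothesis of (a), Lemma 2.8 then provides a run in Step 2 that never fails. This contradiction proves (a).

Under the hypothesis of (b), Lemma 2.8 shows that a run with parameter $N$ cannot fail in a late stage. A late stage $t$ therefore consists of three evaluations and at most $t+1$ runs. All these runs have parameters $N'\ge N$ and $q=O(t)$, and the last one completes $2^t$ passes.

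The quantity $\Lambda=\log\log(1/(c-a))$ never decreases. By (2.5), the first $n'$ evaluations of any of these runs increase it by at least $(n'-q-3)\log\tau_N-\log3$. Summing over the runs, we find that if evaluation $n$ occurs in stage $t$, then
$$\Lambda\ge n\log\tau_N-O(t^3).$$
Stage $t-1$ used at least $2^{t-1}$ evaluations, so $t=O(\log n)$. This proves (b). Part (c) follows by applying (b) for every finite $N$. □

## 3. Optimality of the Rates

A *method* is any deterministic rule that, for each $n\ge0$, computes an estimate $\xi_n$ and the next evaluation point $x_{n+1}$ from the results of the first $n$ evaluations. It may know $m$ and $N$, and its memory and arithmetic are unrestricted.

As in [3,5], we build a difficult function by summing corrections that preserve all earlier evaluations. Keeping the solution away from the evaluation points, and damping polynomial corrections exponentially, are also devices of [5]. The additional difficulty here is that a correction must move a multiple zero of $f'$ without splitting it.

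Fix an even $m\ge2$ and $N\in\{3,\dots,\infty\}$, and put $k=m+N-2$. Constants in this section depend only on $s,m,N$. At step $n$, the notation $X\lesssim Y$ means $X\le e^{C(n+1)^m}Y$ for such a constant $C$.

A function $g$ is *centered* at $z$ if $g^{(l)}(z)=0$ for $1\le l<m$. A real $C^\infty$ function $h$ is *$n$-small* in the following cases:

- $N<\infty$, and $|h^{(l)}|\le2^{-n-2}$ on $\mathbb R$ for $0\le l\le k$.
- $N=\infty$, $h$ is entire, $|h^{(l)}|\le2^{-n-2}$ on $\mathbb R$ for $0\le l\le m$, and $|h|\le2^{-n-2}$ on the complex disc $|x|\le n$.

Put $x_0=1$. Given $x_1,\dots,x_{n+1}$, let $Y$ be the list in which each of $x_0,\dots,x_{n+1}$ is entered $s$ times. Let $e_1(z)\le e_2(z)\le\cdots$ be the numbers $\min\{1,|y-z|\}$, $y\in Y$, followed by infinitely many ones.

**Lemma 3.1.** Let $I\subset[0,\frac12]$ be an interval of length $U>0$, let $\xi\in\mathbb R$, and put
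$$E(z)\triangleq\max\Big\{\prod_{1\le j<N}e_j,\ \ \frac U{e_1}\prod_{j=2}^Ne_j\Big\}.$$
There is a closed interval $I'\subset I$, with midpoint $\zeta$ and length $U'\le U/9$, such that for every $z\in I'$:

(i) the distances from $z$ to $\xi$ and to all entries of $Y$ are $\gtrsim U$;

(ii) $U'\gtrsim\min\{U,E(z)\}$;

(iii) if $g\in C^\infty$ is centered at $\zeta$ and $|g^{(m)}|\le2$, there is an $n$-small $h$, vanishing to order at least $s$ at each entry of $Y$, such that $g+h$ is centered at $z$.

*Proof.* Cut $I$ at $\xi$ and at the points $(x_i+x_j)/2$, $0\le i\le j\le n+1$. Let $J_1$ be the closed middle third of a longest piece. Then $|J_1|\gtrsim U$, and $J_1$ is at distance at least $|J_1|$ from $\xi$ and $Y$. This gives (i) on $J_1$. As $z$ ranges over $J_1$, the ordering of $Y$ by distance from $z$ is fixed, and each distance varies by a factor of at most two.

Let $y_1,\dots,y_\nu$ be the $N-1$ nearest entries of $Y$, or all entries if there are fewer. Use the notation (2.3) for these nodes. Then $\nu\le s(n+2)$, and $d=e_1\gtrsim U$ because $|x_0-z|\le1$. On $J_1$ the functions $d$, $|\omega|$ and $E$ vary by factors $\lesssim1$. By Lemma 2.1, $|H_l|\lesssim d^{-l}$ for $l\le m$.

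We first locate an interval on which $H_{m-1}$ is not too small. The function $F=H_{m-1}/\omega$ has derivative $mH_m/\omega$. By Lemma 2.1, this derivative has constant sign on $J_1$ and modulus $\gtrsim d^{-m}/|\omega|$. If $z_0$ minimizes $|F|$ on $J_1$, it follows that $|F(z)|\ge|z-z_0|\min_{J_1}|F'|$. One of the two outer thirds of $J_1$, call it $J$, is at distance at least $|J_1|/6$ from $z_0$. Hence
$$|H_{m-1}(z)|\gtrsim Ud^{-m},\qquad z\in J. \tag{3.1}$$

Let $\zeta$ be the midpoint of $J$, let $z\in J$, and put $\varepsilon=|z-\zeta|\le d$. For $g$ as in (iii), Taylor's formula shows that $\phi_l=g^{(l)}(z)/l!$ satisfies
$$|\phi_l|\le2\varepsilon^{m-l}\le2\varepsilon d^{m-1-l},\qquad 1\le l<m.$$
Write $u=x-z$ and $\Omega(u)=\omega(z+u)/\omega(z)$. For real $\beta$, define
$$\pi(u)=\sum_{i=0}^{m-1}\pi_iu^i,\qquad \pi_i=\beta H_i-\sum_{l=1}^i\phi_lH_{i-l}.$$
Then $|\pi_i|\lesssim|\beta|d^{-i}+\varepsilon d^{m-1-i}$, and (2.4) gives
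$$\Omega(u)\pi(u)=\beta-\sum_{l=1}^{m-1}\phi_lu^l+O(u^m). \tag{3.2}$$

We consider two choices of $\beta$. The first is $\beta=0$. The second makes $\pi_{m-1}=0$, and by (3.1) it satisfies $|\beta|\lesssim\varepsilon d^m/U$. For $R\ge e_\nu$ and complex $|u|\le R$, these choices give, respectively,
$$|\pi(u)|\lesssim\varepsilon R^{m-1}\qquad\text{and}\qquad|\pi(u)|\lesssim\varepsilon d^2R^{m-2}/U. \tag{3.3}$$
The second bound uses $U\lesssim d$. For the same $u$,
$$|\Omega(u)|\le\prod_{j=1}^\nu\frac{2R}{e_j}. \tag{3.4}$$
We use the first choice if the first term in the definition of $E(z)$ is the larger, and the second choice otherwise.

Suppose $N<\infty$, and take $R=e_N\le1$. By (3.3) and (3.4), $|\Omega\pi|\lesssim\varepsilon R^k/E$ on the disc $|u|\le R$. (If $\nu<N-1$, then $R$ and the missing $e_j$ equal one.) Let
$$h(x)=\Omega(u)\pi(u)\chi(u/R),$$
where $\chi$ is a fixed $C^\infty$ function, supported in $[-\frac12,\frac12]$ and equal to one near zero. Cauchy's estimates and Leibniz's rule give $|h^{(l)}|\lesssim\varepsilon R^{k-l}/E\le\varepsilon/E$ for $l\le k$. A point of $Y$ at distance less than $R$ from $z$ has all its entries among $y_1,\dots,y_\nu$. The other points lie outside the support of $h$. So $h$ vanishes as required.

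Suppose $N=\infty$. Taking $R=1+|u|$ gives $|\Omega\pi|\lesssim\varepsilon(1+|u|)^{\nu+m}/E$ for all complex $u$. Let
$$h(x)=\Omega(u)\pi(u)\exp(-u^m).$$
Since $\Omega$ now contains all of $Y$, $h$ vanishes as required. On the disc $|x|\le n$ we have $|u|\le n+1$, so $|h|\lesssim\varepsilon/E$. On the strip $|\operatorname{Im}u|\le1$ we have $|\exp(-u^m)|\le C\exp(-|u|)$, because $m$ is even. Also $(1+|u|)^{\nu+m}\exp(-|u|)\le3(\nu+m)!\lesssim1$. Cauchy's estimates then give $|h^{(l)}|\lesssim\varepsilon/E$ on $\mathbb R$ for $l\le m$.

In both cases the factor multiplying $\Omega\pi$ is $1+O(u^m)$, so $g+h$ is centered at $z$ by (3.2). Let $I'$ have midpoint $\zeta$ and length $\min\{|J|,\,e^{-C(n+1)^m}E(\zeta)\}$. For a sufficiently large constant $C$, both (ii) and (iii) hold. □

**Theorem 3.2.** Let $m\ge2$ be even, $N\in\{3,\dots,\infty\}$, and $s\le m+N-1$. There is a constant $C$ with the following property. For every method there is a strictly convex $f\in C^{m+N-2}(\mathbb R)$, entire if $N=\infty$, with $\frac12\le f^{(m)}\le\frac32$ and a minimizer $\hat x\in[0,\frac12]$ of multiplicity $m$, such that
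$$|\xi_n-\hat x|\ge\exp(-C\tau_N^{\,n})\qquad\text{for all }n\ge0. \tag{3.5}$$

*Proof.* We construct nested intervals $I_n$, of lengths $U_n$, and functions $f_{n,z}$ for $z\in I_n$. Each $f_{n,z}$ is centered at $z$ and satisfies $|f_{n,z}^{(m)}-1|\le\frac12-2^{-n-1}$. For fixed $n$, all of them give the same results in the first $n$ evaluations of the method.

Start with $I_0=[0,\frac12]$ and $f_{0,z}(x)=(x-z)^m/m!$. At step $n$, the common results determine $\xi_n$ and $x_{n+1}$. Lemma 3.1, applied to $I_n$ and $\xi_n$, gives $I_{n+1}$ and its midpoint $\zeta_n$. Put $g_n=f_{n,\zeta_n}$ and $f_{n+1,z}=g_n+h$, with $h$ from part (iii).

The intervals shrink to a point $\hat x$. The difference $g_{n+1}-g_n$ is $n$-small and vanishes to order $s$ at $x_1,\dots,x_{n+1}$. Hence $g_n$ converges to a function $f$ with the stated smoothness and bounds, centered at $\hat x$. Since $s-1\le k$, the evaluations pass to the limit, and the method applied to $f$ produces the same $x_n$ and $\xi_n$. Taylor's formula gives $f''(x)>0$ for $x\ne\hat x$.

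By part (i), $|\xi_n-\hat x|\gtrsim U_n$. It therefore suffices to show that $L_n=\log(1/U_n)$ is $O(\tau^n)$, where $\tau=\tau_N$. The sequence $L_n$ is positive and increasing. Put $L_i=0$ for $i<0$.

Let $\alpha_{j,n}=\log(1/e_j(\hat x))$, computed from the list built on $x_0,\dots,x_n$. By part (i), $|x_{i+1}-\hat x|\gtrsim U_i$ for $0\le i\le n$. Sorting these bounds gives
$$\alpha_{j,n+1}\le L_{n+1-\lceil j/s\rceil}+O((n+1)^m), \tag{3.6}$$
and $\alpha_{j,n+1}=0$ for $j>s(n+2)$. Part (ii), with $z=\hat x$, gives
$$L_{n+1}\le\max\{L_n,\min\{A_{n+1},B_n\}\}+O((n+1)^m), \tag{3.7}$$
where
$$A_n=\sum_{1\le j<N}\alpha_{j,n},\qquad B_n=L_n-\alpha_{1,n+1}+\sum_{j=2}^N\alpha_{j,n+1}.$$
Below, $\eta_n$ denotes any quantity that is $O((n+1)^{m+1})$.

First let $s\ge2$. Then $\alpha_{1,n+1}=\alpha_{2,n+1}$, so $B_n=L_n+\sum_{j=3}^N\alpha_{j,n+1}\ge L_n$. By (3.6) and (3.7),
$$L_{n+1}\le\sum_{j=2}^NL_{n+1-\lceil j/s\rceil}+\eta_n.$$
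In view of (2.1), $\max_{i\le n}L_i\tau^{-i}$ grows by at most $\eta_n\tau^{-n-1}$ at step $n$. These increments are summable, so $L_n=O(\tau^n)$.

Now let $s=1$, and write $\alpha=\alpha_{1,n+1}$. Since $A_n$ is nondecreasing, induction in (3.7) gives $L_n\le A_n+\eta_n$. By (3.6), $\alpha\le L_n+\eta_n$, and hence also $\alpha\le A_n+\eta_n$. Inserting one entry into a sorted list gives $\alpha_{j+1,n+1}\le\alpha_{j,n}$. Thus both $L_n$ and $B_n$ are at most $L_n-\alpha+A_n+\eta_n$, and (3.7) implies
$$L_{n+1}\le L_n-\alpha+A_n+\eta_n. \tag{3.8}$$

Let $w_j=\sum_{l=1}^{N-j}\tau^{-l}$, so that $w_N=0$ for finite $N$. Then $1+w_{j+1}=\tau w_j$ for $j<N$, and $w_1=\tau$ by (2.1). Define $\Phi_n=L_n+\sum_{1\le j<N}w_j\alpha_{j,n}$. From (3.8),
$$\Phi_{n+1}\le L_n+(\tau-1)\alpha+\sum_{1\le j<N}(1+w_{j+1})\alpha_{j,n}+\eta_n\le\tau\Phi_n+\eta_n.$$
Hence $L_n\le\Phi_n=O(\tau^n)$. □

The function in Theorem 3.2 satisfies Assumption 2.6($N$). The restriction on $s$ ensures that it has the derivatives to be evaluated, and holds automatically for $s=1,2$. Under this restriction, none of the rates in Theorem 2.9 can be increased.

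The last result concerns the hypothesis of finite multiplicity.

**Theorem 3.3.** For every $s$ and every method, there is a strictly convex $f\in C^\infty(\mathbb R)$ with a minimizer $\hat x$ such that $|\xi_n-\hat x|\ge9^{-n-1}$ for all $n\ge0$.

*Proof.* For a compact interval $I$, call a $C^\infty$ function *$I$-flat* if it vanishes on $I$ and has positive second derivative elsewhere. Let $I_0=[0,1]$ and let $f_0$ be $I_0$-flat.

Suppose that $f_n$ is $I_n$-flat, $|I_n|=9^{-n}$, and the first $n$ evaluation points for $f_n$ lie outside $I_n$. These evaluations determine $\xi_n$ and $x_{n+1}$. Choose a closed interval $I_{n+1}\subset I_n$ of length $9^{-n-1}$, at distance at least $9^{-n-1}$ from both points.

Let $g$ be $I_{n+1}$-flat. Let $\chi\in C^\infty$ equal one on an open neighborhood of $I_n$, with support that avoids $x_1,\dots,x_n$ and lies within $9^{-n}$ of $I_n$. On the part of the support outside that neighborhood, $f_n''$ has a positive minimum. So $f_{n+1}=f_n+\varepsilon\chi g$ is $I_{n+1}$-flat for small $\varepsilon>0$, and the first $n$ evaluations are unchanged. We also take $\varepsilon$ so small that $\varepsilon\chi g$ has $C^n$ norm at most $2^{-n}$.

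The limit $f$ is $C^\infty$, reproduces all the evaluations, and is stationary at the common point $\hat x$ of the intervals. Near any other point it coincides with $f_n$ for all large $n$, so $f''>0$ there. The bound holds because $\hat x\in I_{n+1}$. □

## 4. Numerical Values of the Rates

Table 1 lists the solutions of (2.1). The entries do not depend on the multiplicity $m$, which affects only the smoothness required.

| $N$ | Hypothesis near $\hat x$ | $f$ only ($s=1$) | $f$ and $f'$ ($s=2$) |
|---|---|---|---|
| 3 | $f^{(m)}$ Lipschitz | 1.325 | 1.618 |
| 4 | $f^{(m+1)}$ Lipschitz | 1.466 | 2 |
| 5 | $f^{(m+2)}$ Lipschitz | 1.534 | 2.148 |
| 6 | $f^{(m+3)}$ Lipschitz | 1.570 | 2.270 |
| $\infty$ | $f$ analytic | 1.618 | 2.414 |

Table 1 – Optimal rates per evaluation at a minimizer of multiplicity $m$

The rates in Theorems 2.7 and 2.10 of [11] are the first two entries of the last column, in the case $m=2$. Theorem 3.2 shows that they are optimal under their smoothness hypotheses. The quadratic rate of the derivative-free algorithm in [11] amounts to at most $\sqrt2\approx1.414$ per function value. Under the same smoothness, Algorithm 2.3 with $N^*=4$ has rate 1.466.

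These figures count evaluations in exact arithmetic. We have not tested the algorithm in floating point, where function values give limited information about a minimizer of high multiplicity.

## 5. Conclusion

A vanishing second derivative need not lower the asymptotic rate of one-dimensional minimization. If the minimizer has finite multiplicity $m$, then $m-2$ additional orders of smoothness restore the optimal nondegenerate rate, and a globally convergent algorithm attains that rate without knowing $m$. If infinitely flat minimizers are allowed, no deterministic method converges superlinearly on all smooth strictly convex functions.
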